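# A linearity theorem for total least squares in regression with errors in variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which regression functions the total maximum likelihood estimator stays consistent when the number of unknown design points is proportional to the sample size. For Gaussian errors and models closed under shifts, we prove that consistency for all designs forces the function to be affine. This holds at each fixed noise level, in every dimension and for every continuous real-valued function, whatever sieve or shift-invariant penalty is used. The main step is a rigidity theorem: if the projection of a Gaussian vector onto a continuous graph, or onto a tame connected manifold of any codimension, is unbiased at a single noise level, then that set is flat. We also find the critical number of nuisance parameters in smooth nonlinear models. It is $n^{1/2}$ unless the graph is a minimal hypersurface, which requires at least eight regressors, and in that case it is exactly $n^{3/4}$.

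*AMS Subject Classification:* Primary 62J02. Secondary 62F12, 53A10.

*Keywords:* errors-in-variables model, total least squares, unbiasedness, critical dimension

## 1 Introduction

Suppose that we observe

$$Y_i=f(X_i)+\varepsilon_i,\qquad Z_i=X_i+\sigma\nu_i,\qquad i=1,\dots,n. \tag{1.1}$$

The function $f:\mathbb R^d\to\mathbb R^k$ and the deterministic design $X_1,\dots,X_n$ are unknown, $\sigma>0$ is known, and $\varepsilon_i,\nu_i$ are independent standard normal vectors. Belomestny, Klochkov and Spokoiny (2016) estimate $f$ and the design jointly by maximum likelihood, after confining the design to a sieve of dimension $q$. We work with their Haar sieve: $n=qm$, and the design takes a constant value $x_j$ on each of $q$ known blocks $A_j$ of length $m$. The profile log-likelihood of a candidate function $g$ is

$$\breve L(g)=-\frac12\min_{x_1,\dots,x_q}\sum_{j=1}^q\sum_{i\in A_j}\Big\{|Y_i-g(x_j)|^2+\sigma^{-2}|Z_i-x_j|^2\Big\}. \tag{1.2}$$

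For $m=1$, maximising (1.2) is total least squares, also called orthogonal regression.

For a fixed number of target parameters, the Fisher and Wilks expansions of Belomestny et al. (2016) require $q=o(n^{1/3})$. They contrast this with linear models, where no reduction of the design is needed and total least squares is consistent with $q=n$ (Gleser, 1981). This raises a converse question. Is there a nonlinear function, perhaps at one special noise level, for which the design need not be reduced either?

The known answers are perturbative. Amemiya and Fuller (1988) computed the leading bias as the error variance tends to zero. Fazekas, Kukush and Zwanzig (2004) proved inconsistency of nonlinear orthogonal regression by an expansion for small measurement errors, and Repetats'ka (2006) treated vector models. See Box (1971) for the analogous bias in nonlinear regression and Huang (2026) for a recent development. The leading term in such expansions is a mean curvature. They need a smooth function and sufficiently small noise, and the leading term vanishes on minimal surfaces. A nonperturbative obstruction to unbiasedness is given by Somekh-Baruch, Leshem and Saligrama (2016), but it needs an extreme point of the constraint set. The graphs of $x^3$ and $x_1x_2$ have none.

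We show that for models closed under shifts the answer is negative at every noise level. For a scalar response, nothing beyond continuity is assumed about $f$. The proof also gives a converse to the unbiasedness of linear least squares in ordinary Gaussian regression.

The argument compares two evaluations of the expected squared residual. If the fit is unbiased, this quantity is constant along the model. The model contains almost flat pieces, so the constant is the same as for a linear model. On the other hand, near an almost flat piece of a curved model it must drop strictly below that value. For hypersurfaces the last fact follows from the Gaussian Poincaré inequality. In higher codimension it is a local and strict relative of the Gaussian waist inequality of Gromov (2003), and of its version for complex varieties by Klartag (2017). We prove it by a weighted area estimate along a flow, in the spirit of the monotonicity formula of Huisken (1990).

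## 2 Main results

Put $N=d+k$, and let $\bar Y_j,\bar Z_j$ be the block averages. For continuous $g$ define

$$S_g=\{(x/\sigma,g(x)):x\in\mathbb R^d\},\qquad P(x)=(x/\sigma,f(x)),\qquad W_j=(\bar Z_j/\sigma,\bar Y_j).$$

Then $W_j=P(x_j)+m^{-1/2}\xi_j$ with independent standard normal $\xi_j\in\mathbb R^N$. Up to a term free of $g$,

$$\breve L(g)=-\frac m2\sum_{j=1}^q\operatorname{dist}^2(W_j,S_g). \tag{2.1}$$

Throughout, $\xi$ is standard normal in $\mathbb R^N$. For a nonempty closed set $S$, we write $\pi_S(w)$ for the point of $S$ nearest to $w$. It is unique for almost every $w$.

### 2.1 Inconsistency for a fixed block length

We use the following conditions.

(i) Either $k=1$ and $f$ is continuous, or $k\ge1$ and $f$ is a $C^1$ function which is Lipschitz or semialgebraic.

(ii) The estimator $\widetilde f$ is a continuous function, and $\breve L(\widetilde f)\ge\breve L\big(\widetilde f(\cdot-a_1)+a_2\big)$ for all $(a_1,a_2)$ in some neighbourhood of zero, which may depend on the data.

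(iii) We have $q\to\infty$, the points $x_j$ stay in a fixed closed ball $K$, and their empirical distribution converges weakly to a measure $\mu$.

**Main notations.** The bias of a fitted point, and its average over the design, are

$$b(x)=\mathbb E\,\pi_{S_f}\big(P(x)+m^{-1/2}\xi\big)-P(x),\qquad \bar b=\int b\,d\mu .$$

**Theorem 2.1.** *Fix any $\sigma>0$ and $m\ge1$. Suppose that $f$ satisfies (i) and is not affine.*

- *The function $b$ is continuous and not identically zero. Hence, if $K$ is large enough, $\bar b\ne0$ for a weakly open and dense set of probability measures $\mu$ on $K$. If $f$ is real analytic, this holds for every ball $K$.*
- *If (iii) holds and $\bar b\neq0$, there are $R,\delta>0$ such that every estimator satisfying (ii) obeys*

$$\mathbb P\Big(\sup_{|x|\le R}|\widetilde f(x)-f(x)|\le\delta\Big)\to0 .$$

**Discussion.** Condition (ii) holds for every local or global maximiser of $\breve L$ over a class closed under the shifts $g\mapsto g(\cdot-a_1)+a_2$. Such a class is one that does not depend on where the measurement scales have their zeros. It may grow with $n$, and a shift-invariant penalty may be subtracted from $\breve L$. Examples are polynomials of bounded degree, trigonometric polynomials with a roughness penalty, splines with free knots, and neural networks with bias terms. A pure cosine sieve has to be completed by the sines and the constant.

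In a parametric model with $f_\theta(x)$ jointly continuous, the theorem says that $\widetilde\theta$ avoids a fixed neighbourhood of $\theta^*$ with probability tending to one. No claim is made for designs with $\bar b=0$, such as a symmetric design with an odd $f$.

### 2.2 Unbiased projections and nonlinear least squares

Theorem 2.1 is deduced from the following result.

**Theorem 2.2.** *Let $S\subset\mathbb R^N$ be a closed set of one of two kinds.*

*(a) $S$ is the graph of a continuous function $\mathbb R^d\to\mathbb R$, and $N=d+1$.*

*(b) $S$ is a connected orientable $C^1$ submanifold of dimension $d\ge1$ without boundary. Moreover, there is a constant $\mathtt C$ such that, for all $0<\epsilon\le R$, the part of $S$ in any ball of radius $R$ can be covered by $\mathtt C(R/\epsilon)^d$ balls of radius $\epsilon$.*

*Suppose that for one value $\tau>0$,*

$$\mathbb E\,\pi_S(s+\tau\xi)=s\qquad\text{for all }s\in S. \tag{2.2}$$

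*Then $S$ is an affine subspace.*

The covering condition is immediate for Lipschitz graphs. It also holds for every semialgebraic set of dimension $d$ (Yomdin and Comte, 2004, Chapter 5). Some global assumption is needed, since $\mathbb R^d\times\mathbb Z$ satisfies (2.2) by symmetry. We do not know whether the covering condition can be dropped for connected manifolds.

**Example 2.1.** In the nonlinear regression $\boldsymbol Y=\boldsymbol h(\theta)+\tau\xi$, the least squares fit is $\pi_S(\boldsymbol Y)$, where $S$ is the range of $\boldsymbol h$. Let $\boldsymbol h:\mathbb R^d\to\mathbb R^N$ be a proper $C^1$ embedding with semialgebraic range. Unless this range is flat, there is no noise level at which the fitted values are unbiased.

**Example 2.2.** Let $d=k=1$ and consider an arbitrary design sieve $\boldsymbol X=\Phi\boldsymbol\eta$ as in Belomestny et al. (2016). Let $f$ be known, $C^1$ and Lipschitz. The fit is the projection onto $\{(\Phi\boldsymbol\eta/\sigma,f(\Phi\boldsymbol\eta))\}\subset\mathbb R^{2n}$, which is a Lipschitz graph over the span of $\Phi$. So for every $\Phi\ne0$ and every $\sigma$, the fitted values are unbiased only if $f$ is affine.

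### 2.3 The critical dimension

Theorem 2.1 shows that a nonlinear model needs $m\to\infty$. We now determine how fast $m$ must grow. Let $k=1$ and $f=f_{\theta^*}$, where $\theta$ ranges over an open subset of $\mathbb R^p$ and $f_\theta(x)$ is $C^\infty$ in $(x,\theta)$. Set

$$\Psi=\nabla_\theta f_\theta\big|_{\theta=\theta^*},\qquad V=\frac{\Psi}{\sqrt{1+\sigma^2|\nabla f|^2}},\qquad \mathcal I=\int VV^\top d\mu .$$

For a linear sieve, $\Psi$ is the vector of basis functions. We add two conditions, the first of which is an infinitesimal form of closedness under shifts.

(iv) The functions $1,\partial_1f,\dots,\partial_df$ are linear combinations of the components of $\Psi$.

(v) The matrix $\mathcal I$ is positive definite, and $m\ge n^c$ for some $c>0$.

**Theorem 2.3.** *Assume (iii)–(v), and let $f$ not be affine. Put $\gamma=2$ if $S_f$ is a minimal hypersurface, and $\gamma=1$ otherwise. There is a continuous function $\beta:\mathbb R^d\to\mathbb R^p$, independent of the design and not identically zero, with the following property.*

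*With probability tending to one, $\breve L(f_\theta)$ has a unique maximiser $\widetilde\theta$ in a fixed small ball around $\theta^*$. With $\bar\beta=\int\beta\,d\mu$,*

$$\sqrt n\,\mathcal I^{1/2}(\widetilde\theta-\theta^*)=\breve\xi+\sqrt n\,m^{-\gamma}\,\mathcal I^{-1/2}\bar\beta+o_{\mathbb P}\big(1+\sqrt n\,m^{-\gamma}\big),$$

$$2\breve L(f_{\widetilde\theta})-2\breve L(f_{\theta^*})=\big(1+o_{\mathbb P}(1)\big)\,n\,\big|\mathcal I^{1/2}(\widetilde\theta-\theta^*)\big|^2,$$

*where $\breve\xi$ converges in law to $\mathcal N(0,I_p)$. If $\bar\beta\ne0$, the two left-hand sides therefore converge to $\mathcal N(0,I_p)$ and $\chi^2_p$ if and only if $q=o(n^{1-1/(2\gamma)})$.*

**Discussion.** The expansion with $\gamma=1$ is essentially that of Amemiya and Fuller (1988); see Andresen and Spokoiny (2013) for critical dimensions in general profile estimation. The new point is that the second bias term cannot vanish identically together with the first. Thus $1/2$ and $3/4$ are the only critical exponents for generic designs.

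Which of them can occur depends on $d$. An entire minimal graph over $\mathbb R^d$ is affine when $d\le7$ (Simons, 1968), so the exponent is then always $1/2$. For $d\ge8$ there are non-affine entire minimal graphs $S$ (Bombieri, De Giorgi and Giusti, 1969). Take the model $S+\theta$, with $\theta$ in the linear span of the normals of $S$. Then $V$ is the unit normal, so (iv) holds, and $\mathcal I$ is positive definite for a sufficiently rich design. This model has the exponent $3/4$.

## 3 Proofs

We first show that a set with an unbiased projection has almost flat pieces, and use this to prove the two cases of Theorem 2.2. Theorems 2.1 and 2.3 are proved afterwards.

### 3.1 Main objects

For a nonempty closed $T\subset\mathbb R^N$, define

$$\rho_T=\operatorname{dist}(\cdot,T),\qquad F_T=\rho_T^2/2,\qquad U_T(t,w)=\mathbb E F_T(w+\sqrt t\,\xi),\qquad u_T=U_T(1,\cdot).$$

The function

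$$\phi_T(w)=|w|^2/2-F_T(w)=\max_{s\in T}\big\{\langle w,s\rangle-|s|^2/2\big\}$$

is convex, and every nearest point to $w$ is a subgradient at $w$. Hence $\pi_T=\nabla\phi_T$ almost everywhere. For $t>0$ the function $U_T$ is smooth, is real analytic in $w$, and satisfies

$$\partial_tU_T=\tfrac12\Delta U_T,\qquad \nabla U_T(t,w)=w-\mathbb E\,\pi_T(w+\sqrt t\,\xi). \tag{3.1}$$

The classes (a) and (b) are invariant under dilations, so in proving Theorem 2.2 we take $\tau=1$. Call $T$ *unbiased* if $\nabla u_T=0$ on $T$. By (3.1), this is condition (2.2). In Sections 3.2–3.5, $k=N-d$ denotes the codimension of $S$.

For closed sets containing the origin, write $T_j\to T$ if $\rho_{T_j}\to\rho_T$ locally uniformly. This convergence is metrisable, and each point of $T$ is then a limit of points of $T_j$.

### 3.2 Auxiliary lemmas

**Lemma 3.1.** *Every sequence of closed sets containing $0$ has a convergent subsequence. If $T_j\to T$, then $U_{T_j}\to U_T$ uniformly on compact subsets of $[0,1]\times\mathbb R^N$, and $u_{T_j}\to u_T$ in $C^2$ on compact sets. A limit of unbiased sets is unbiased.*

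*Proof.* By the Arzelà–Ascoli theorem, a subsequence of $\rho_{T_j}$ converges locally uniformly to a 1-Lipschitz function $\rho$. Let $T=\{\rho=0\}$, so that $\rho\le\rho_T$. The points of $T_j$ nearest to a given $w$ accumulate at a point of $T$ at distance $\rho(w)$ from $w$. Hence $\rho=\rho_T$.

The convergence of $U_{T_j}$ and $u_{T_j}$ follows from the bound $F_{T_j}(w)\le|w|^2/2$, with the derivatives placed on the Gaussian kernel. Finally, if $T_j\ni s_j\to s$, then $\nabla u_T(s)=\lim\nabla u_{T_j}(s_j)$. □

The next lemma is a form of the extreme point argument mentioned in the introduction.

**Lemma 3.2.** *Let $T\ni0$ be unbiased, and suppose that $\langle s,e\rangle\le0$ for all $s\in T$. Then $T\subset e^\perp$.*

*Proof.* The variable $\langle\pi_T(\xi),e\rangle$ is nonpositive and has mean zero. Hence $\pi_T(w)\in e^\perp$ for almost every $w$. For $s\in T$ we have $|\pi_T(w)-s|\le2|w-s|$. Let $w\to s$ through such points. □

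**Lemma 3.3.** *If $T$ lies in no affine hyperplane, then $I-\nabla^2U_T(t,w)$ is positive definite for all $t>0$ and all $w$.*

*Proof.* This matrix is the Hessian of $\mathbb E\phi_T(w+\sqrt t\,\xi)$. Its quadratic form at a unit vector $e$ is the integral of a Gaussian density against the nonnegative measure $\partial_e^2\phi_T$. If the form vanishes, so does the measure, and $\phi_T$ is affine on every line parallel to $e$.

For $s\in T$ we have $\phi_T(re)\ge r\langle e,s\rangle-|s|^2/2$ for all real $r$. This forces $\langle e,s\rangle$ to equal the slope of $r\mapsto\phi_T(re)$. So $T$ lies in a hyperplane. □

### 3.3 Almost flat pieces

Given a linear subspace $E$, write $w=(z,y)\in E\times E^\perp$ and $C_R=\{|z|<R,\ |y|<R\}$.

**Proposition 3.4.** *Let $S$ be an unbiased set of kind (a) or (b), with $k\ge1$. There are points $p_j\in S$ and a $d$-dimensional subspace $E$ such that $S_j=S-p_j\to E$. Moreover, for each $R>0$ and all large $j$:*

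1. *$S_j\cap C_R$ is the graph of a smooth function $y=h_j(z)$ over $\{|z|<R\}$, and $\sup|h_j|\to0$;*
2. *$u_{S_j}\ge k/2$ on $C_R$.*

*Proof.* **Step 1: a limit inside a $d$-dimensional subspace.** Let $\mathcal L$ be the closure of $\{S-p:p\in S\}$. Its members are unbiased by Lemma 3.1. If $T\in\mathcal L$ and $p\in T$, then $T-p\in\mathcal L$. Choose $T\in\mathcal L$ whose linear span $E$ has the least dimension.

We claim that $\rho_T$ is bounded on $E$. Otherwise there are $w_l\in E$ with $r_l=\rho_T(w_l)\to\infty$. Let $s_l\in T$ be nearest to $w_l$, and put $e_l=(w_l-s_l)/r_l\in E$. Every $s\in T-s_l$ satisfies $|s-r_le_l|\ge r_l$, that is,

$$\langle s,e_l\rangle\le|s|^2/(2r_l).$$

Along a subsequence, $e_l\to e$ and $T-s_l\to T'\in\mathcal L$, with $\langle s,e\rangle\le0$ on $T'$. Lemma 3.2 gives $T'\subset E\cap e^\perp$, which contradicts the choice of $T$.

It follows that $\dim E\le d$. In case (a), suppose that $\dim E=N$. Then every member of $\mathcal L$ spans $\mathbb R^N$, so $T$ could have been chosen as a translate of $S$. But $\rho_S$ tends to infinity along the vertical axis, because a continuous function is bounded on bounded sets.

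In case (b), the set $T\cap B(0,R)$ lies within distance one of $(S-p)\cap B(0,R+1)$ for some $p\in S$. It is therefore covered by $\mathtt C(R+1)^d$ balls of radius 2. If $\rho_T\le M$ on $E$, then $E\cap B(0,R-M)$ is covered by as many balls of radius $M+2$. Letting $R\to\infty$ gives $\dim E\le d$.

Enlarge $E$ to dimension $d$ if necessary, and choose $p_j\in S$ with $S_j\to T$.

**Step 2: the graph property.** Since $T\subset E$, we have $u_T(z,y)=u_T(z,0)+|y|^2/2$. By Lemma 3.1, uniformly on $\overline{C_R}$,

$$\nabla_yu_{S_j}\to y,\qquad\nabla^2_yu_{S_j}\to I_k .$$

For large $j$ and each $|z|\le R$, the function $u_{S_j}(z,\cdot)$ is thus strictly convex on $\{|y|\le R\}$, and its gradient points outwards on the boundary. It has exactly one critical point $h_j(z)$ there, which is its minimiser. The function $h_j$ is smooth by the implicit function theorem, and $h_j\to0$ uniformly.

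Let $\Gamma$ be the graph of $h_j$ over $\{|z|<R\}$. Unbiasedness gives $S_j\cap C_R\subset\Gamma$. This subset contains $0$ and is closed in $\Gamma$. It is also open in $\Gamma$ by invariance of domain, since both sets are topological $d$-manifolds. As $\Gamma$ is connected, $S_j\cap C_R=\Gamma$. This proves statement 1. Since $R$ is arbitrary, it also shows that $T=E$.

**Step 3: the value of $u_S$.** The set $u_S(S)$ is connected and consists of critical values of a smooth function. By Sard's theorem it is a single point. This point equals $u_{S_j}(0)$ for every $j$, and $u_{S_j}(0)\to u_E(0)=k/2$. Hence $u_S=k/2$ exactly on all of $S$. For $(z,y)\in C_R$ we conclude that

$$u_{S_j}(z,y)\ge u_{S_j}(z,h_j(z))=k/2 .\qquad\square$$

### 3.4 Proof of Theorem 2.2, case (a)

Here $k=1$. Let $\varrho_j$ equal $\rho_{S_j}$ above the translated graph $S_j$ and $-\rho_{S_j}$ below it. It is 1-Lipschitz, because any segment joining the two sides meets $S_j$.

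By Proposition 3.4, the set $C_R\setminus S_j$ has two components for large $j$. Each lies on one side of $S_j$. Both sides accumulate at $0$, so the two components lie on different sides. After changing the sign of $\varrho_j$ where necessary, we get $\varrho_j(z,y)\to y$ locally uniformly. Since $|\varrho_j(w)|\le|w|$, it follows that $\mathbb E\varrho_j((0,\pm1)+\xi)\to\pm1$.

For large $j$ there is therefore a point $c\in C_1$ with $\mathbb E\varrho_j(c+\xi)=0$. Proposition 3.4 and the Gaussian Poincaré inequality give

$$1\le2u_{S_j}(c)=\operatorname{Var}\varrho_j(c+\xi)\le\mathbb E|\nabla\varrho_j(c+\xi)|^2\le1 .$$

Equality in the Poincaré inequality holds only for affine functions, as the Hermite expansion shows. So $\varrho_j$ is affine, and its zero set $S_j$ is a hyperplane. □

### 3.5 Proof of Theorem 2.2, case (b)

The projection $\pi_S$ factors through the orthogonal projection onto the affine hull of $S$. We may therefore assume that this hull is $\mathbb R^N$. If $k=0$, then $S$ is open and closed, so $S=\mathbb R^N$.

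Suppose that $k\ge1$. We shall deform $S$ so that its area in $C_2$ becomes arbitrarily small while it still crosses $C_2$, which is a contradiction.

Note that $U_E(t,w)-kt/2=|y|^2/2$. Replace $S$ by the set $S_j$ of Proposition 3.4, for one fixed large $j$, and write $U=U_S$ and $v(t,w)=U(t,w)-kt/2$. By that proposition and Lemma 3.1, $S\cap C_2$ is the graph of a function $h$ with $|h|<1$, and

$$v(1,\cdot)\ge0\ \text{ on }C_2,\qquad v(t,\cdot)\ge\tfrac14\ \text{ on }D=C_2\cap\{|y|\ge1\}\ \text{ for all }t\in[0,1]. \tag{3.2}$$

Let $\ell(t,w)$ be the smallest eigenvalue of $I-\nabla^2U(t,w)$. For $t>0$ it is continuous, and it is positive by Lemma 3.3.

**Step 1: a flow and its Jacobian.** Let $\lambda\ge4$. The constants below do not depend on $\lambda$. For $t\in[1/\lambda,1]$, consider the equation

$$\dot w_t=X_t(w_t),\qquad X_t=-\tfrac\lambda2\nabla U(t,\cdot),\qquad w_{1/\lambda}=s .$$

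The field is smooth, and $|\nabla U(t,w)|\le|w|+\sqrt N$ because $0\in S$. So the flow consists of diffeomorphisms of $\mathbb R^N$. It carries $S$ to oriented, properly embedded $C^1$ manifolds $\Sigma_t$.

For $s\in S$, let $J_t$ be the $d$-dimensional Jacobian of the flow on the tangent space of $S$ at $s$. Let $\Pi_t$ be the orthogonal projector onto the tangent space of $\Sigma_t$ at $w_t$. The first variation of area gives

$$\frac{d}{dt}\log J_t=-\frac\lambda2\operatorname{tr}(\Pi_t\nabla^2U).$$

Using (3.1), the identity $\lambda\nabla U=-2\dot w_t$, and the fact that $I-\Pi_t$ has rank $k\ge1$, we obtain

$$
\begin{aligned}
\frac{d}{dt}\big\{\lambda v(t,w_t)+\log J_t\big\}
&=\frac\lambda2\big\{\Delta U-k-\operatorname{tr}(\Pi_t\nabla^2U)\big\}-2|\dot w_t|^2\\
&=-\frac\lambda2\operatorname{tr}\big\{(I-\Pi_t)(I-\nabla^2U)\big\}-2|\dot w_t|^2\\
&\le-\frac\lambda2\,\ell(t,w_t)-2|\dot w_t|^2 .
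\end{aligned}
$$

At the initial time, $J_{1/\lambda}=1$ and $\lambda v(1/\lambda,s)\le d/2$, since $U(t,s)\le Nt/2$ for $s\in S$. Also $\int_{1/\lambda}^t|\dot w_r|^2dr\ge|w_t-s|^2$. Therefore

$$J_t\le\exp\big\{d/2-|w_t-s|^2-\lambda v(t,w_t)-\mathcal A_t\big\},\qquad \mathcal A_t=\int_{1/\lambda}^t\Big\{\frac\lambda2\ell(r,w_r)+|\dot w_r|^2\Big\}dr\ge0 .$$

The covering condition gives $\mathcal H^d(S\cap B(0,R))=O(R^d)$, where $\mathcal H^d$ is Hausdorff measure. Hence

$$\mathtt C_1=e^{d/2}\int_S e^{-\operatorname{dist}^2(s,C_2)}\,d\mathcal H^d(s)<\infty .$$

By the area formula, every Borel set $B\subset C_2$ satisfies

$$\mathcal H^d(\Sigma_t\cap B)\le\mathtt C_1\sup_{s\in S:\,w_t\in B}\exp\{-\lambda v(t,w_t)-\mathcal A_t\}. \tag{3.3}$$

**Step 2: two area bounds.** From (3.2) and (3.3),

$$\mathcal H^d(\Sigma_t\cap D)\le\mathtt C_1e^{-\lambda/4},\qquad t\in[1/\lambda,1]. \tag{3.4}$$

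Next let $\ell_0>0$ be the minimum of $\ell$ on $[1/2,1]\times\overline{C_3}$. Consider a path with $w_1\in C_2$ on the time interval $[1-\lambda^{-1/2},1]$. If it stays in $C_3$, then $\mathcal A_1\ge\ell_0\sqrt\lambda/2$. Otherwise it travels a distance of at least one during this interval, and $\mathcal A_1\ge\sqrt\lambda$ by the Cauchy–Schwarz inequality. With $c_0=\min(1,\ell_0/2)$, the bounds (3.2) and (3.3) give

$$\mathcal H^d(\Sigma_1\cap C_2)\le\mathtt C_1e^{-c_0\sqrt\lambda}. \tag{3.5}$$

**Step 3: the contradiction.** Take a smooth function $\chi(z)$ with integral one and compact support in $\{|z|<1\}$. Take a smooth function $\zeta(y)$ that equals one for $|y|\le1$ and has compact support in $\{|y|<2\}$. Define

$$\omega=\chi(z)\,\zeta(y)\,dz_1\wedge\dots\wedge dz_d .$$

The graph property of $S\cap C_2$ gives $|\int_S\omega|=1$. The form $d\omega$ is supported in $D$, where $|X_t|\le\mathtt C_2\lambda$. By Cartan's formula and Stokes' theorem,

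$$\frac d{dt}\int_{\Sigma_t}\omega=\int_{\Sigma_t}\big(\iota_{X_t}d\omega+d\,\iota_{X_t}\omega\big)=\int_{\Sigma_t\cap D}\iota_{X_t}d\omega .$$

Differentiation under the integral is allowed, because only a compact part of $S$ ever meets the support of $\omega$. By (3.4), the right-hand side is $O(\lambda e^{-\lambda/4})$ uniformly in $t$. Thus $|\int_{\Sigma_1}\omega|\to1$ as $\lambda\to\infty$. But (3.5) implies $\int_{\Sigma_1}\omega\to0$. □

### 3.6 Proof of Theorem 2.1

Write $F_g=F_{S_g}$ and $u=U_{S_f}(1/m,\cdot)$. By (3.1), $b(x)=-\nabla u(P(x))$. This function is continuous, and it is real analytic if $f$ is.

By (i), the set $S_f$ is of kind (a) or (b). Theorem 2.2 with $\tau=m^{-1/2}$ gives a point $x_0$ with $b(x_0)\ne0$. In the analytic case every ball contains such a point. If $x_0\in K$, the weakly open set $\{\mu:\bar b\ne0\}$ is dense, because any $\mu$ outside it enters it when mixed with a small mass at $x_0$.

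For the second statement, define for $a\in\mathbb R^N$

$$Q_g(a)=\frac1q\sum_{j=1}^q\big\{F_g(W_j-a)-F_g(W_j)\big\}.$$

Choose points $\widetilde P_j\in S_{\widetilde f}$ nearest to $W_j$, and let $\bar r$ be the average of the residuals $W_j-\widetilde P_j$. Since $F_{\widetilde f}(W_j-a)\le|W_j-a-\widetilde P_j|^2/2$, we have

$$Q_{\widetilde f}(a)\le-\langle\bar r,a\rangle+|a|^2/2 .$$

By (2.1) and (ii), $Q_{\widetilde f}(a)\ge0$ for all small $a$. Hence $\bar r=0$, and

$$Q_{\widetilde f}(a)\le|a|^2/2\qquad\text{for all }a\in\mathbb R^N. \tag{3.6}$$

For fixed $a$, the variance of $Q_f(a)$ is $O(1/q)$. By (iii), $Q_f(a)$ converges in probability to

$$Q(a)=\int\big\{u(P(x)-a)-u(P(x))\big\}\,\mu(dx).$$

Here $Q(0)=0$ and $\nabla Q(0)=\bar b\ne0$. So we can fix a small positive multiple $a$ of $\bar b$, and $\epsilon>0$, such that $Q(a)>|a|^2/2+2\epsilon$.

Let $\mathcal G_l$ be the set of continuous $g$ with $\sup_{|x|\le l}|g-f|\le1/l$. For $g\in\mathcal G_l$, the distances from $w$ to $S_g$ and to $S_f$ are both at most $|w|+|f(0)|+1$. On any fixed ball they differ by at most $1/l$ once $l$ is large, because the nearest points then lie over $\{|x|\le l\}$. Consequently

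$$\sup_{g\in\mathcal G_l}\ \sup_w\ \frac{|F_g(w)-F_f(w)|}{1+|w|^3}\to0,\qquad l\to\infty .$$

With probability tending to one, $q^{-1}\sum_j|W_j|^3$ is bounded by a constant. For a large fixed $l$ we therefore have, with probability tending to one,

$$Q_g(a)>|a|^2/2+\epsilon\qquad\text{for all }g\in\mathcal G_l .$$

On this event (3.6) excludes $\widetilde f\in\mathcal G_l$. Take $R=l$ and $\delta=1/l$. □

### 3.7 Proof of Theorem 2.3

**Step 1: the score.** Put $S=S_f$. Let $\varrho(w,\theta)$ be the signed distance to $S_{f_\theta}$, positive above the graph, and let $F=\varrho^2/2$. By the tubular neighbourhood theorem, $\varrho$ is smooth near $S\times\{\theta^*\}$. At $(P(x),\theta^*)$ we have

$$\varrho=0,\qquad\nabla_w\varrho=\mathbf n(x)=\frac{(-\sigma\nabla f(x),1)}{\sqrt{1+\sigma^2|\nabla f(x)|^2}},\qquad\nabla_\theta\varrho=-V(x).$$

Differentiating $|\nabla_w\varrho|^2=1$ in $\theta$ shows that $\nabla_\theta\varrho$ is constant along normal lines. Extend $V$ and $\mathbf n$ from $S$ as constants along these lines. Then, near $S$ and at $\theta=\theta^*$,

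$$G:=-\nabla_\theta F=\varrho V,\qquad\nabla_wF=\varrho\,\mathbf n. \tag{3.7}$$

Let $\kappa_1,\dots,\kappa_d$ be the principal curvatures at the nearest point of $S$, and put $H=\sum_i\kappa_i$. We use the standard formula

$$\Delta\varrho=-\sum_{i=1}^d\frac{\kappa_i}{1-\varrho\kappa_i}, \tag{3.8}$$

see Gilbarg and Trudinger (2001, Section 14.6). It gives $\Delta G=-HV$ on $S$. Define

$$\beta(x)=\tfrac12\Delta G(P(x))\ \text{ if }\gamma=1,\qquad\beta(x)=\tfrac18\Delta^2G(P(x))\ \text{ if }\gamma=2 .$$

**Step 2: $\beta$ is not identically zero.** By (iv), $\mathbf n=BV$ for a constant matrix $B$. In particular $V$ never vanishes, which settles the case $\gamma=1$.

Let $\gamma=2$, so that $H\equiv0$. By (3.8),

$$\Delta F=1+\varrho\Delta\varrho=1-\varrho^2\sum_i\frac{\kappa_i^2}{1-\varrho\kappa_i},\qquad\text{hence}\qquad\Delta^2F=-2\sum_i\kappa_i^2\ \text{ on }S .$$

By (3.7), $\nabla_wF=BG$ near $S$. If $\beta\equiv0$, then $\nabla_w\Delta^2F=0$ on $S$, so $\sum_i\kappa_i^2$ is constant on $S$.

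There are points above $S$ at arbitrarily large distance $r$ from it. At a point of $S$ nearest to such a point, every $\kappa_i\le1/r$. Together with $H=0$, this gives $|\kappa_i|\le d/r$. The constant is therefore zero and $S$ is a hyperplane, contrary to the assumption.

**Step 3: the expansions.** Choose $r>0$ such that $F$ is smooth on a neighbourhood of

$$\{w:\operatorname{dist}(w,P(K))\le r\}\times\{|\theta-\theta^*|\le r\}.$$

Since $m\ge n^c$, with probability tending to one we have $|W_j-P(x_j)|\le r$ for all $j$. Modify $G$ outside the first factor so that it becomes smooth and compactly supported on $\mathbb R^N$. On this event, (2.1) gives

$$n^{-1}\nabla_\theta\breve L(f_{\theta^*})=q^{-1}\sum_jG(W_j).$$

Taylor's formula yields $G(W_j)=m^{-1/2}V(x_j)\,\mathbf n(x_j)^\top\xi_j+R_j$, where $|R_j|\le\mathtt C|\xi_j|^2/m$ and, uniformly in $j$,

$$\mathbb ER_j=\frac{\Delta G(P(x_j))}{2m}+\frac{\Delta^2G(P(x_j))}{8m^2}+O(m^{-3})=m^{-\gamma}\{\beta(x_j)+o(1)\}.$$

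By independence, the centred average of the $R_j$ is $O_{\mathbb P}(q^{-1/2}m^{-1})=o_{\mathbb P}(n^{-1/2})$. Therefore

$$n^{-1}\nabla_\theta\breve L(f_{\theta^*})=n^{-1/2}\mathcal I^{1/2}\breve\xi+m^{-\gamma}\bar\beta+o_{\mathbb P}(n^{-1/2}+m^{-\gamma}). \tag{3.9}$$

Here $\breve\xi=(q\mathcal I)^{-1/2}\sum_jV(x_j)\,\mathbf n(x_j)^\top\xi_j$ is centred Gaussian, and its covariance tends to $I_p$.

Since $\nabla^2_\theta F=VV^\top$ on $S\times\{\theta^*\}$, we also have, uniformly over $|\theta-\theta^*|\le r$,

$$-n^{-1}\nabla^2_\theta\breve L(f_\theta)=\mathcal I+o_{\mathbb P}(1)+O(|\theta-\theta^*|). \tag{3.10}$$

With probability tending to one, $n^{-1}\breve L$ is thus uniformly strongly concave on a fixed small ball. Its gradient at the centre is $o_{\mathbb P}(1)$, so the maximiser $\widetilde\theta$ is unique, interior and consistent. Expanding the gradient and the likelihood around $\widetilde\theta$, and using (3.9) and (3.10), gives the two expansions of the theorem.

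Finally, $\sqrt n\,m^{-\gamma}\to0$ is equivalent to $q=o(n^{1-1/(2\gamma)})$. Suppose that this fails and $\bar\beta\ne0$. Then, along a subsequence, both statistics either diverge or have noncentral limits. □
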